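# One Calibration Quantile Can Match Full Transductive Conformal Prediction: A Sharp Condition on the Pool Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Split transductive conformal prediction compresses a pool of $m$ calibration samples into one threshold for the score of a batch of $n$ test samples. Cutting the pool into disjoint groups gives a valid but noisy threshold, and resampling overlapping groups can break coverage. We determine when the lost efficiency can be fully recovered. For $\alpha<1/3$, we construct a threshold with finite-sample coverage $1-\alpha$ for every group score and all exchangeable data. For regular scores, it is asymptotically equivalent to the full transductive predictor whenever the limit of $m/n$ is finite and at least $(1-\alpha)/\alpha$. The condition is sharp: below it, no valid threshold achieves this, even for sums of i.i.d. scores. The threshold is an adjusted resampling quantile, used only when the pool passes a test of approximate additivity. For additive scores we also give a closed form. Above the critical ratio, the Gaussian prediction bound plus a fixed multiple of the observed range is distribution-free, with no boundedness or moment assumption.

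## 1 Introduction

A transductive conformal predictor returns one set of label vectors for a batch of inputs. The full predictor of Vovk (2013) runs a permutation test for each candidate vector. A split predictor computes one threshold from the calibration pool and keeps the candidates whose score is at most that threshold. This allows the search over labels to be pruned (Behboodi et al., 2025). The usual valid threshold comes from cutting the pool into $\lfloor m/n\rfloor$ disjoint groups, so it rests on few scores when the batch is large.

Anonymous (2027) ask whether resampling can undo this loss while keeping joint coverage. They propose bootstrapped groups, an adjusted quantile level, and merging across folds. Their coverage analysis treats $n=1$, while their experiments use $m=200$ and $n$ up to $20$. We answer their question for large batches with $m/n$ bounded. In this regime the uncertainty from calibration is of the same order as the variability of the test score.

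- We give one rule that is valid for all $m$, $n$ and all group scores, and that matches the full predictor on regular scores once $m/n\ge(1-\alpha)/\alpha$.
- We show that no smaller ratio suffices. At 90% confidence, the critical size is nine calibration samples per test sample.
- For sums of unbounded scores, such as the joint log-loss, we give a valid and efficient threshold computable in $O(m)$ time.

**Notation.** Let $N=m+n$. We write $\Phi$ and $\phi$ for the standard normal CDF and density, $\bar\Phi=1-\Phi$, and $z=\Phi^{-1}(1-\alpha)$. Unless stated otherwise, limits are taken as $n\to\infty$ with $m/n\to\lambda\in(0,\infty)$, and $\rho=1/\lambda$.

**Preliminaries.** The pool is $Z_1,\dots,Z_m$ and the test batch is $Z_{m+1},\dots,Z_N$. A *group score* is any measurable real function $h$ of $n$ samples, and $T=h(Z_{m+1},\dots,Z_N)$. A *threshold rule* computes $\hat t\in[-\infty,\infty]$ from the pool and independent randomness. It is *valid* if $\mathbb P(T>\hat t)\le\alpha$.

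The *full predictor* computes the fraction of ordered $n$-tuples of distinct indices in $\{1,\dots,N\}$ whose score is at least $T$. It covers when this fraction exceeds $\alpha$. A threshold rule *matches* it if the probability that exactly one of the two covers tends to zero.

Validity will need only exchangeability. For efficiency we take i.i.d. data and scores that are *asymptotically linear* on some scale:

$$
h(Z_1,\dots,Z_n)=\psi_n\Big(\sum_{i=1}^n g(Z_i)+R_n\Big),\qquad \mathbb Eg=0,\quad \mathbb Eg^2=1,\quad R_n=o_P(\sqrt n).\tag{1}
$$

Here $\psi_n$ is strictly increasing. The score is *regular* if also $\mathbb E|g|^3<\infty$ and $\mathbb E\min(1,|R_n|/\sqrt n)=O(n^{-\gamma})$ for some $\gamma>0$. With finite third moments and nonzero asymptotic variance, examples include joint log-losses, $C^2$ functions of sample means, and U-statistics. Our rule is not given $g$ or $\psi_n$.

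By Lemma A.1, a threshold matches the full predictor if

$$
\boxed{\ \psi_n^{-1}(\hat t)=\frac nm\sum_{i=1}^m g(Z_i)+z\sqrt{n\Big(1+\frac nm\Big)}+o_P(\sqrt n).\ }\tag{2}
$$

The difficulty is to achieve (2) while remaining valid when (1) fails.

## 2 Related Works

The closest work is Anonymous (2027), which builds on the partitioned predictor of Behboodi et al. (2025). Lee et al. (2024) obtain valid bounds for monotone functions of per-sample scores through a fixed ordering of rank vectors. They also note that partitioning is vacuous when $m/n<(1-\alpha)/\alpha$. Gazin et al. (2025) combine per-sample conformal p-values. Bates et al. (2023) derive the inflation factor $\sqrt{1+n/m}$ for Fisher's combination of such p-values. The normal approximation to the full permutation test goes back to Hoeffding (1952).

For sums with a known bound on each term, confidence intervals for finite-population means give valid thresholds. Recent examples are the spacing method of Rodríguez (2026) and the Gaussian-efficient betting method of Martinez-Taboada and Ramdas (2026). Without such a restriction, nontrivial inference on a population mean is impossible (Bahadur and Savage, 1956). We know of no earlier rule that attains (2) and is valid for arbitrary group scores, or for sums with no known bound.

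Our proof borrows three ideas. A monotone property has small total influence at most values of its density parameter (Russo, 1982; Friedgut, 1998). Exchangeable pairs give normal approximations (Stein, 1986). The least eigenvalue of the Kneser graph controls intersecting families, as in the proof of the Erdős–Ko–Rado theorem by Lovász (1979).

## 3 Certified Resampling for Transductive Conformal Prediction

**The quantile adjustment.** Let $\lambda>1$. Groups drawn without replacement from the pool have variance about $n(1-\rho)$ on the linear scale, whereas (2) calls for $n(1+\rho)$. The efficient quantile level is therefore

$$
q^\star=\Phi(cz),\qquad c=\sqrt{\frac{1+\rho}{1-\rho}}.
$$

A larger level overcovers on regular scores. This level, and every smaller one, can undercover on other scores.

**Proposition 3.1.** *Let $\lambda>1$ and $0<q\le q^\star$. There are symmetric scores and exchangeable data for which the $q$-quantile of the scores of all $n$-subsets of the pool satisfies $\liminf\mathbb P(T>\hat t)>\alpha$.*

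The proof is in Appendix F.1. Adjusting the level is thus insufficient, and the rule must also inspect the pool.

**The certificate.** We bundle the samples into blocks, so that $J$ blocks make up one group. Write $B\prec B'$ when group $B$ ranks below group $B'$ in score. For a set $S$ of blocks, call $l\in[0,1]^S$ *compatible* if

$$
\sum_{i\in B}l_i>\sum_{i\in B'}l_i+1\quad\Longrightarrow\quad B\succ B'
$$

for all $J$-subsets $B,B'$ of $S$. Compatible vectors form a nonempty compact polytope. With $\bar l$ the average of $l$, define

$$
v(S)=\max_{l\text{ compatible}}\ \sum_{i\in S}(l_i-\bar l)^2 .
$$

A large $v(S)$ means that the ranking is nearly that of a sum of many small terms. Given integers $M_0$ and $L$, we call $S$ *certified* if

$$
v(S)\ge |S|-M_0+2L.\tag{3}
$$

---

**Algorithm 1.** Certified resampling

**Require:** pool $Z_1,\dots,Z_m$; score $h$; batch size $n$; level $\alpha$.

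1. Set $J=\lceil\sqrt{\log(n+1)}\rceil$, $b=\lceil n/J\rceil$, $M_0=\lfloor N/b\rfloor-J$ and $L=\lceil J^{3/4}\rceil$. If $M_0-L\le 2J$, return $+\infty$. Otherwise set
$$
q=\Phi\Big(z\sqrt{\tfrac{M_0+J}{M_0-J}}\Big),\qquad k=\Big\lfloor\tfrac{M_0-L}{J}\Big\rfloor,\qquad r=\Big\lfloor k\big(\alpha-(1-\alpha)\tfrac J{M_0}\big)_+\Big\rfloor .
$$
2. Cut $M_0$ disjoint blocks of $b$ samples from the pool. Draw $u$ uniformly from $\{1,\dots,L\}$. Let $C$ be the first $M=M_0-u$ blocks.
3. Score each $J$-subset of $C$ by applying $h$ to a random ordered selection of $n$ of its $Jb$ samples. Break ties with independent uniform variables.
4. If $C$ is certified, select the $\lceil q\binom MJ\rceil$-th lowest group. Otherwise, select the $r$-th highest of the first $k$ consecutive disjoint groups, or no group if $r=0$.
5. With probability $\min(1,\alpha/e^\star)$, return the selected score. In all other cases return $+\infty$.

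---

**The finite-sample correction.** The number $e^\star$ is the worst-case error before step 5. To define it, fix a linear order $\prec$ on the $J$-subsets of an $(M_0+J)$-element set. Arrange the elements uniformly at random, treat the first $J$ as the test group, and run steps 2 and 4 with the others as blocks. Let $e(\prec)$ be the probability that a group is selected and the test group ranks above it. Then $e^\star=\max_\prec e(\prec)$. This is a finite maximum that depends only on $J$, $M_0$ and $\alpha$.

**Proposition 3.2.** *Algorithm 1 is valid for all $m,n$, every group score, and all exchangeable data.*

The proof is in Appendix B. The main technical result is that the correction vanishes.

**Theorem 3.3.** *Let $0<\alpha<1/3$. If $J\to\infty$ and $J/M_0\to\rho\in(0,\alpha/(1-\alpha)]$, then $\limsup e^\star\le\alpha$.*

The proof is in Appendix C and has three parts. First, the random pool size makes certification nearly independent of Gaussian fluctuations. Second, if two disjoint groups both leave certified pools, their two additive descriptions force each held-out score to be Gaussian. Third, the remaining groups that leave certified pools form an almost intersecting family. Their errors are paid for by the more cautious threshold used on uncertified pools.

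**A closed form for additive scores.** Suppose $T=S_{m+1}+\dots+S_N$ for real per-sample scores $S_i$. Let $\bar S$, $\hat\sigma^2$ and $\hat R$ be the mean, variance (with divisor $m$) and range of $S_1,\dots,S_m$.

**Theorem 3.4.** *For each $\alpha\in(0,1/2]$ there is a finite constant $C_\alpha$ such that, whenever $n/N<\alpha$,*

$$
\boxed{\ \hat t=n\bar S+z\hat\sigma\sqrt{n\Big(1+\frac nm\Big)}+\frac{C_\alpha}{\sqrt{\alpha-n/N}}\,\hat R\ }
$$

*is valid for all exchangeable real $S_1,\dots,S_N$. For i.i.d. scores with finite positive variance and $\lambda>(1-\alpha)/\alpha$, it satisfies (2).*

The proof is in Appendix E.

## 4 The Calibration Ratio's Impact on Efficiency

**The critical ratio.** The following is our main result.

**Theorem 4.1.** *Let $0<\alpha<1/3$ and $m/n\to\lambda\in(0,\infty)$.*

*(a) If $\lambda\ge(1-\alpha)/\alpha$, then Algorithm 1 satisfies (2) and matches the full predictor for every regular score.*

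*(b) Let $\lambda<(1-\alpha)/\alpha$. Take any threshold rule for the sum of real scores that is valid under all i.i.d. laws. It fails to match the full predictor at every law with finite positive variance.*

The proof is in Appendix D. Thus, for regular scores, all of the efficiency can be recovered as soon as partitioning gives a finite threshold.

**Optimality.** A smaller prediction set excludes more labelings that score worse than the truth. In this sense (2) cannot be improved.

**Proposition 4.2.** *Assume (1), and put $\tilde T=\psi_n^{-1}(T)$. Every threshold rule that is valid under all i.i.d. laws satisfies, for each $x>0$,*

$$
\liminf\ \mathbb P\big(\psi_n(\tilde T+x\sqrt n)\le\hat t\big)\ \ge\ \Phi\Big(z-\frac{x}{\sqrt{1+\rho}}\Big).
$$

*A rule satisfying (2) attains this limit for all $x>0$.*

This is a standard Neyman–Pearson argument, given in Appendix F.2.

**Comparison with partitioning.** Take $\alpha=0.1$ and $m=9n$, and measure thresholds by $\psi_n^{-1}(\hat t)/\sqrt n$. The partition threshold converges in law to the maximum of nine standard normals, with mean about $1.49$ and variance about $0.36$. Ours converges to a normal law with mean about $1.35$ and variance $1/9$. Both have limiting coverage $0.9$.

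## 5 Limitations

Algorithm 1 establishes what is possible and is not tuned for practice. The number of blocks grows slowly, computing $e^\star$ requires enumeration, and we give no rate in Theorem 3.3. The constant in Theorem 3.4 is not optimized. Theorem 4.1(b) uses unbounded scores and does not restrict rules that exploit a known bound.

## A Background Results

**(F1)** Let $x_1,\dots,x_N$ have sum zero and not all vanish. Let $W$ be the sum of $n$ of them drawn without replacement, where $0<n<N$. Put $s^2=\frac nN(1-\frac nN)\sum x_i^2$. Then $\operatorname{Var}W=s^2N/(N-1)$. By Höglund (1978), there is an absolute constant $c_0$ with

$$
\sup_t|\mathbb P(W\le ts)-\Phi(t)|\le c_0\max_i|x_i|/s .
$$

**(F2)** For a uniform permutation $\pi$ of $M$ elements,

$$
\operatorname{Var}\sum_i a_ix_{\pi(i)}=\frac1{M-1}\sum_i(a_i-\bar a)^2\sum_i(x_i-\bar x)^2 .
$$

**(F3)** Consider functions on the $J$-subsets of an $(M+J)$-element set, where $M\ge J$. Let $\mathcal Kf(B)$ be the average of $f$ over the subsets disjoint from $B$. Under the uniform probability measure, $\mathcal K$ is self-adjoint with least eigenvalue $-J/M$ (Lovász, 1979).

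**Lemma A.1.** *Assume (1), and let*

$$
A_n=\frac{\sum_{i>m}g(Z_i)-\frac nm\sum_{i\le m}g(Z_i)}{\sqrt{n(1+n/m)}} .
$$

*Then $A_n\Rightarrow\mathcal N(0,1)$. Outside an event of vanishing probability, the full predictor covers if and only if $A_n\le z$. The same holds for any threshold satisfying (2).*

*Proof.* The first claim is the central limit theorem. By Markov's inequality, the fraction of tuples whose remainder exceeds $\epsilon\sqrt n$ in absolute value is $o_P(1)$ for each $\epsilon>0$.

Apply (F1) to the $N$ values $g(Z_i)$, centered at their average. Their largest absolute value is $o_P(\sqrt n)$, and $s^2/(mn/N)\to1$ in probability. Their sum over the test batch is $\sqrt{mn/N}\,A_n$. The full p-value is therefore $\bar\Phi(A_n)+o_P(1)$. The last claim follows directly from (1) and (2). ∎

## B Proof of Proposition 3.2

Assume step 1 does not return $+\infty$. Since $(M_0+J)b\le N$, we can pad the test batch with $Jb-n$ unused pool samples and cut it into $J$ blocks. Score all $J$-subsets of the resulting $M_0+J$ blocks as in step 3.

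By exchangeability, replacing $T$ by the score of the padded test group does not change its joint law with the calibration blocks. The law of the resulting order $\prec$ is invariant under relabeling of the blocks. If the test score exceeds the selected score, then the test group ranks above the selected group.

The error before step 5 is therefore at most $\mathbb E\,e(\prec)\le e^\star$. Step 5 reduces it to at most $\alpha$. ∎

## C Proof of Theorem 3.3

Take any sequence of orders $\prec$. We show $\limsup e(\prec)\le\alpha$. We may pass to subsequences, so assume that $k$ and $r$ are constant. Since $\rho<1/2$, we have $k\ge2$. Put $\theta=\rho/(1-\rho)\in(0,1)$. Then $c^2=1+2\theta$ and $q\to\Phi(cz)$.

Let $\pi$ be the random arrangement of the blocks. Call its first $M+J$ positions *active*, and let $\Omega$ be the set of blocks in them. For $j=0,\dots,k$, let $B_j$ be the blocks in positions $jJ+1,\dots,(j+1)J$. Define

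$$
C_j=\Omega\setminus B_j,\qquad w_j=\mathbf 1\{C_j\text{ is certified}\},\qquad \mathcal F_j=\sigma(B_j,C_j).
$$

Each $\mathcal F_j$ determines $u$. The test group is $B_0$ and the pool is $C_0$. Let $d=\mathbb E[w_1\mid\mathcal F_0]$.

### C.1 Certification is stable

Restricting a compatible vector from $S$ to $S\setminus\{a\}$ preserves compatibility. If $\bar l'$ is the new average, then

$$
\sum_S(l_i-\bar l)^2\le\sum_S(l_i-\bar l')^2\le\sum_{S\setminus\{a\}}(l_i-\bar l')^2+1 .
$$

Thus $v(S\setminus\{a\})\ge v(S)-1$. By (3), deleting a block from a certified set leaves it certified.

Let $f(i)$ be the fraction of $i$-element sets that are certified, and put $\delta_u=f(M)-f(M+1)\ge0$. Telescoping over $u$ gives $\mathbb E\delta_u\le1/L$.

Call a sequence of variables $\omega=\omega(\pi,u)\in[0,1]$ *stable* if there is a constant $K$ such that

$$
\mathbb E\big[\,|\omega'-\omega|\ \big|\ u\big]\le K\delta_u
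$$

whenever $\omega'$ is obtained by exchanging two given active positions.

**Lemma C.1.** *The variables $w_0,\dots,w_k,d$ are stable. So is every fixed $[0,1]$-valued Lipschitz function of them.*

*Proof.* Consider the blocks in any fixed set of $M$ active positions. An exchange either preserves this set of blocks or replaces one element. In the second case, the old and new sets are uniform $M$-sets, and their union is a uniform $(M+1)$-set.

If their certificates differ, then one is certified and their union is not. This has conditional probability at most $2\delta_u$. That proves the claim for each $w_j$. The variable $d$ is an average of such indicators, so the remaining claims follow from the triangle inequality. ∎

### C.2 Stable weights do not bias linear statistics

On $\{w_j=1\}$, fix a maximizer $l$ for $v(C_j)$ that depends only on $C_j$. Define

$$
s^2=\frac JM\Big(1-\frac JM\Big)v(C_j),\qquad x_i=\frac{l_i-\bar l}{s},\qquad \xi_j(B)=\sum_{i\in B}x_i .
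$$

Here $v(C_j)\ge L$. Hence, uniformly on this event,

$$
\max|x_i|\le 1/s\le\eta,\qquad \sum x_i^2\to\frac1{\rho(1-\rho)},\tag{4}
$$

for a deterministic $\eta=O(L^{-1/2})$.

We locate the held-out group on this scale by

$$
X_j=\max\{\xi_j(B):B\subset C_j,\ |B|=J,\ B\prec B_j\},
$$

with $X_j=\min\xi_j-1$ if the set is empty. This variable is $\mathcal F_j$-measurable. For groups $B,B'\subset C_j$, compatibility gives

$$
\begin{aligned}
\xi_j(B)>\xi_j(B')+\eta&\ \Longrightarrow\ B\succ B',\\
\xi_j(B)>X_j&\ \Longrightarrow\ B\succ B_j,\\
\xi_j(B)<X_j-\eta&\ \Longrightarrow\ B\prec B_j .
\end{aligned}\tag{5}
$$

Let $\Sigma$ be the $k\times k$ matrix with diagonal entries $1$ and off-diagonal entries $-\theta$.

**Lemma C.2.** *Let $\omega\le w_j$ be stable, and let $Y$ be $\mathcal F_j$-measurable with $|Y|\le1$. For each fixed $t=(t_a)_{a\ne j}\in\mathbb R^k$,*

$$
\mathbb E\Big[\omega Y\exp\Big(\mathrm i\sum_{a\ne j}t_a\xi_j(B_a)\Big)\Big]=\mathbb E[\omega Y]\,e^{-t^\top\Sigma t/2}+o(1).
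$$

*Proof.* Work on $\{w_j=1\}$. Index the $x$'s by the $M$ positions of $C_j$, and write

$$
V=\sum_{a\ne j} t_a\xi_j(B_a)=\sum_\mu a_\mu x_\mu .
$$

The coefficients $a_\mu$ are bounded. We may center them, because $\sum x_\mu=0$. Given $\mathcal F_j$, the $x$'s are uniformly permuted. By (F2), the conditional variance of $V$ tends uniformly to $\sigma^2=t^\top\Sigma t$.

Exchange two independent uniform positions $\mu,\nu$ of $C_j$, and use primes for the new values. This preserves $w_j$ and $Y$. The increment $\Delta=V'-V=-(a_\mu-a_\nu)(x_\mu-x_\nu)$ is $O(\eta)$. Direct expansion gives

$$
\mathbb E[\Delta\mid\pi,u]=-\frac{2V}M,\qquad
\frac M4\mathbb E[\Delta^2\mid\pi,u]=\frac12\sum a_\mu^2x_\mu^2+\frac1{2M}\sum a_\mu^2\sum x_\mu^2+\frac{V^2}M .
$$

By (F2) and (4), the first sum has conditional variance $O(\eta^2)$ given $\mathcal F_j$. The whole right-hand side therefore tends to $\sigma^2$ in $L^1$.

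For $y\in[0,1]$, let $H=\omega Ye^{\mathrm iyV}$. Exchangeability of the old and new arrangements gives

$$
\mathbb E[VH]=\mathbb E\big[\tfrac M4\Delta(H'-H)\big].
$$

Also,

$$
H'-H=Y(\omega'-\omega)e^{\mathrm iyV'}+H\big(\mathrm iy\Delta+O(\Delta^2)\big).
$$

By stability, the first term contributes $O(J\eta/L)=O(J^{-1/8})$. The second contributes $\mathrm iy\sigma^2\mathbb EH+o(1)$. Thus $\varphi(y)=\mathbb EH$ satisfies $\varphi'(y)=-y\sigma^2\varphi(y)+o(1)$ uniformly on $[0,1]$. Integrating proves the lemma. ∎

### C.3 Two certified pools force a Gaussian held-out score

**Lemma C.3.** *If $\omega\le w_0w_1$ is stable and $y_J\to y\in\mathbb R$, then*

$$
\mathbb E[\omega\mathbf 1\{X_0\ge y_J\}]=\bar\Phi(y/c)\,\mathbb E\omega+o(1).
$$

*Proof.* Let $D=C_0\cap C_1$. On $\{w_0=1\}$, the mean of $\xi_0(B)$ over groups $B\subset D$ is $-\frac J{M-J}\xi_0(B_1)$.

Given $\mathcal F_0$, the set $D$ is a uniform $(M-J)$-subset of $C_0$. By (F2) and (4), $\xi_0(B_1)$ is tight and $\sum_Dx_i^2=1/\rho+o_P(1)$. The variance of $\xi_0(B)$ over groups in $D$ therefore tends in probability to

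$$
\tau^2=\frac{1-2\rho}{(1-\rho)^2}>0 .
$$

The same statements hold with $0$ and $1$ exchanged.

Let $F$ be the fraction of groups in $D$ that rank below $B_0$. On $\{w_0=w_1=1\}$, we can evaluate $F$ on either scale, using (5) and (F1):

$$
F=\Phi\Big(\frac{X_0+\theta\xi_0(B_1)}\tau\Big)+o_P(1),
\qquad
F=\Phi\Big(\frac{(1+\theta)\xi_1(B_0)}\tau\Big)+o_P(1).
$$

Since $\xi_1(B_0)$ is tight, it follows that on this event

$$
X_0+\theta\xi_0(B_1)=(1+\theta)\xi_1(B_0)+o_P(1).
$$

Take characteristic functions weighted by $\omega$. Apply Lemma C.2 on the left with $j=0$ and $Y=e^{\mathrm itX_0}$, and on the right with $j=1$ and $Y=1$. This gives

$$
\mathbb E[\omega e^{\mathrm itX_0}]\,e^{-\theta^2t^2/2}=\mathbb E[\omega]\,e^{-(1+\theta)^2t^2/2}+o(1).
$$

Hence $\mathbb E[\omega e^{\mathrm itX_0}]=\mathbb E[\omega]e^{-c^2t^2/2}+o(1)$ for every $t$. On subsequences where $\mathbb E\omega$ has a positive limit, Lévy's continuity theorem gives the claim. Where $\mathbb E\omega\to0$, the claim is trivial. ∎

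### C.4 Groups without certified partners

Fix $\epsilon>0$ and put $I=w_0\,\epsilon/(d+\epsilon)$.

**Lemma C.4.** $\ \mathbb EI\le\rho\,\mathbb E(1-w_0)+(1+1/\rho)\epsilon+o(1)$.

*Proof.* Condition on $\Omega$, and let $\kappa=M/J$. Regard $w=w_0$, $\bar w=1-w$ and $I$ as functions of $B_0$. Then $d=\mathcal Kw$, $0\le I\le w$, and $\langle I,\mathcal Kw\rangle\le\epsilon$. Consequently

$$
\langle I,\mathcal KI\rangle\le\epsilon,\qquad
\langle I,\mathcal K\bar w\rangle\ge\mathbb EI-\epsilon,\qquad
\langle\bar w,\mathcal K\bar w\rangle\le\mathbb E\bar w-\mathbb EI+\epsilon .
$$

The last inequality uses $\langle\bar w,\mathcal Kw\rangle\ge\langle\bar w,\mathcal KI\rangle$ and self-adjointness.

Set $H=\kappa I-\bar w$. Then $\|H\|^2\le\kappa^2\mathbb EI+\mathbb E\bar w$. By (F3),

$$
0\le\langle H,\mathcal KH\rangle+\kappa^{-1}\|H\|^2
\le(1+\kappa^{-1})\mathbb E\bar w-(1+\kappa)\mathbb EI+(1+\kappa)^2\epsilon .
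$$

Divide by $1+\kappa$ and average over $\Omega$. Since $\kappa\to1/\rho$ uniformly, the lemma follows. ∎

### C.5 The uncertified branch

In this branch an error occurs exactly when $B_0$ is among the $r$ highest of $B_0,\dots,B_k$.

**Lemma C.5.** $\ \mathbb P(w_0=0,\ B_0\text{ is among the }r\text{ highest})\le\frac rk\,\mathbb E(1-w_0)+o(1)$.

*Proof.* Let $\mathcal G=\{j:w_j=1\}$. Let $Q$ count the indices $j\notin\mathcal G$ for which $B_j$ is among the $r$ highest. By symmetry, the probability in the lemma is $\mathbb EQ/(k+1)$. If $|\mathcal G|\le1$, then

$$
Q\le r\le\frac rk(k+1-|\mathcal G|).
$$

Now fix a set $G$ with $|G|\ge2$. The weight $\omega=\mathbf 1\{\mathcal G=G\}$ is stable. For $j\in G$, consider the $\omega$-weighted law of

$$
\big(X_j,\ (\xi_j(B_a))_{a\ne j}\big)\quad\text{on }[-\infty,\infty]\times\mathbb R^k .
$$

These finite measures are tight. Apply Lemma C.2 with $Y$ a continuous function of $X_j$. It shows that every subsequential limit is a product with second factor $\mathcal N(0,\Sigma)$. Such a limit puts no mass on ties between coordinates.

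By (5), the ranking of these $k+1$ numbers is the ranking of the groups whenever all gaps exceed $\eta$. Since $\mathcal N(0,\Sigma)$ is exchangeable, the limiting weighted law of the ranking is invariant under all permutations that fix $j$.

This holds for two different indices $j\in G$. As $k\ge2$, these two sets of permutations generate the full symmetric group. The limiting ranking is therefore uniform, and

$$
\mathbb E[\omega Q]=\frac r{k+1}(k+1-|G|)\,\mathbb E\omega+o(1).
$$

Sum over $G$, and use $\mathbb E(k+1-|\mathcal G|)=(k+1)\mathbb E(1-w_0)$. ∎

### C.6 Completing the proof

An error in the certified branch means that at least a fraction $q$ of the pool's groups rank below $B_0$. By (5) and (F1), this implies $X_0\ge y_J$ for a deterministic sequence $y_J\to cz$.

Apply Lemma C.3 to the stable weight $\omega=w_0w_1\epsilon/(d+\epsilon)$. Since $\mathbb E[\omega\mid\mathcal F_0]=\epsilon(w_0-I)$, we obtain

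$$
\mathbb E[(w_0-I)\mathbf 1\{X_0\ge y_J\}]=\alpha\,\mathbb E(w_0-I)+o(1).
$$

The certified branch thus contributes at most $\alpha\mathbb Ew_0+(1-\alpha)\mathbb EI+o(1)$. Lemmas C.4 and C.5 give

$$
e(\prec)\le\alpha\,\mathbb Ew_0+\Big((1-\alpha)\rho+\frac rk\Big)\mathbb E(1-w_0)+(1+1/\rho)\epsilon+o(1).
$$

By the choice of $r$ and the assumption $(1-\alpha)\rho\le\alpha$, the coefficient of $\mathbb E(1-w_0)$ is at most $\alpha+o(1)$. Hence $\limsup e(\prec)\le\alpha+(1+1/\rho)\epsilon$. Let $\epsilon\downarrow0$. ∎

## D Proof of Theorem 4.1

### D.1 Achievability

We have $J\to\infty$, $Jb/n\to1$ and $J/M_0\to\rho<1/2$. Step 1 therefore does not return $+\infty$ for large $n$. By Theorem 3.3, step 5 keeps the selected score with probability tending to one. The selection depends only on ranks, so we may take $\psi_n$ to be the identity.

Let $G_i$ be $b^{-1/2}$ times the sum of $g$ over block $i$. These variables are i.i.d., with mean zero, variance one and uniformly bounded third absolute moments. Thus $M^{-1}\sum_{i\in C}(G_i-\bar G)^2\to1$ in probability. By the Berry–Esseen theorem,

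$$
\mathbb P\big(\max_i|G_i|>\log J\big)\le M_0\big(2\bar\Phi(\log J)+O(b^{-1/2})\big)\to0 .
$$

The score of a group $B$ differs from $\sqrt b\sum_{i\in B}G_i$ by a copy of $R_n$ and fewer than $J$ omitted values of $g$. By the inequalities of Markov and Chebyshev, the difference exceeds $\sqrt b$ in absolute value with probability $O(\sqrt J\,n^{-\gamma}+J/b)$. There are at most $2^{M_0}=n^{o(1)}$ groups. With probability tending to one, all these differences are therefore at most $\sqrt b$.

On these events, the vector $l_i=\frac12+G_i/(2\log J)$ lies in $[0,1]^C$ and is compatible for large $J$. It gives

$$
v(C)\ge(1+o_P(1))\frac{M}{4\log^2J},
$$

which exceeds $2L$ with probability tending to one. So $C$ is certified with probability tending to one. By (F1), the selected score is

$$
\sqrt b\,J\bar G+cz\sqrt{bJ(1-\rho)}+o_P(\sqrt n).
$$

Only $o(n)$ pool samples were left out of $C$. Hence the first term equals $\frac nm\sum_{i\le m}g(Z_i)+o_P(\sqrt n)$. The second equals $z\sqrt{n(1+\rho)}+o(\sqrt n)$. This is (2), and Lemma A.1 gives matching. ∎

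### D.2 Impossibility

Suppose a valid rule matches the full predictor at a law $P$ with finite positive variance. Under $P$, put $a_n=\mathbb P(T>\hat t)$ and $f_n=\mathbb P(\hat t<\infty)$. Lemma A.1 gives $a_n\to\alpha$.

Given the pool, the probability of $\{A_n>z\}$ is bounded away from zero in probability. Matching requires $\mathbb P(\hat t=\infty,A_n>z)\to0$, and so $f_n\to1$.

Now apply validity to $(1-\epsilon)P+\epsilon\delta_K$. Keep only the event that no pool sample is contaminated, and let $K\to\infty$. This yields

$$
\alpha\ge(1-\epsilon)^m\big[(1-\epsilon)^na_n+\big(1-(1-\epsilon)^n\big)f_n\big].
$$

Taking $\epsilon=y/n$ and passing to the limit gives

$$
\alpha\ge e^{-\lambda y}\big(1-(1-\alpha)e^{-y}\big)\qquad\text{for all }y\ge0 .
$$

The right side equals $\alpha$ at $y=0$. Its derivative there is $1-\alpha-\lambda\alpha>0$, a contradiction. ∎

## E Proof of Theorem 3.4

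Condition on the multiset of all $N$ scores, so that the test batch is a uniform $n$-subset. If all scores are equal, there is no error. Otherwise, shift and scale them to values $x_i$ with sum zero and range one. In particular $|x_i|\le1$. Put

$$
p=\frac nN,\quad \ell=\frac{mn}N,\quad \sigma^2=\frac1N\sum x_i^2,\quad s=\sigma\sqrt\ell,\quad \hat s=\hat\sigma\sqrt\ell,\quad W=\sum_{\rm test}x_i .
$$

Write $A=C_\alpha/\sqrt{\alpha-p}$. Since $\bar S=-W/m$, an error is the event

$$
W-z\hat s>(1-p)A\hat R.\tag{6}
$$

**Step 1: a studentized bound.** There is a constant $K$, depending only on $z$, such that

$$
\mathbb P(W-z\hat s>ys)\le\bar\Phi(z+y)+K/s\qquad\text{for all real }y.\tag{7}
$$

By enlarging $K$, we may assume $s\ge\max(1,z)$. We have $\hat s=s\sqrt{1-\delta_1-\delta_2}$, where

$$
\delta_1=\frac1{m\sigma^2}\sum_{\rm test}(x_i^2-\sigma^2),\qquad \delta_2=\frac{W^2}{m^2\sigma^2}.
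$$

The variance formula in (F1), together with $s^2\le\ell\le m$, gives $\mathbb E\delta_1^2\le2/s^2$ and $\mathbb E\delta_2\le2/s^2$. Outside an event of probability at most $4/s$, both $\delta_1^2$ and $\delta_2$ are at most $1/s$. There, the inequality $\sqrt{1-v}\ge1-v/2-v^2/2$, valid for $v\le1$, gives

$$
W-z\hat s\le\sum_{\rm test}x_i'-zs+\frac{5z}2,
\qquad x_i'=x_i+\zeta(x_i^2-\sigma^2),\qquad \zeta=\frac{z\ell}{2ms}\le\frac z{2s}.
$$

The $x_i'$ have sum zero, $|x_i'|\le3/2$, and $\|x'-x\|_2\le\zeta\|x\|_2$. Their scale $s'$ in (F1) thus satisfies $|s'-s|\le z/2$ and $s'\ge s/2$. Apply (F1) to them. Replacing $s'$ by $s$ and removing the shift $5z/2$ each change the normal probability by $O(z/s)$, uniformly in $y$. This proves (7).

**Step 2: one observation controls the range.** At least $N/2>n$ of the values lie weakly on one side of the midpoint of their range. The pool always contains one of them. Let $a$ index an extreme value on the opposite side. Whenever $a$ is in the pool, $\hat R\ge1/2$, and the right side of (6) is at least $A/4$.

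A uniform test set can be turned into a uniform test set containing $a$, or into one avoiding $a$, by at most one exchange. An exchange changes $W$ by at most one and $\hat s$ by at most $\sqrt{\ell/m}\le1$. Therefore (7) also holds conditionally on either event, with $K$ replaced by $K'=K+1+z$.

**Step 3: two cases.** Set $s_0=2K'/\phi(z+1)$ and $C_\alpha=4\sqrt2\,s_0$. Then $A/4\ge s_0$.

If $s\le s_0$, Chebyshev's inequality bounds the error probability by

$$
p+\mathbb P(W>A/4)\le p+\frac{2s_0^2}{(A/4)^2}=\alpha .
$$

If $s>s_0$, condition on whether $a$ is in the test batch. The error probability is at most

$$
p\alpha+(1-p)\bar\Phi(z+s_0/s)+\frac{K'}s
\le\alpha-\frac{\phi(z+1)s_0}{2s}+\frac{K'}s=\alpha .
$$

This proves validity. For i.i.d. scores with finite positive variance, $\hat\sigma$ is consistent and $\hat R=o_P(\sqrt m)$. When $\lambda>(1-\alpha)/\alpha$, the factor $A$ is bounded, and (2) follows. ∎

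## F Remaining Proofs

### F.1 Proof of Proposition 3.1

By monotonicity, it suffices to take $q=q^\star$. Let $G_1,\dots,G_N$ be independent standard normals minus their overall average. Let $U_1,\dots,U_N$ be independent uniforms on $[0,1]$, independent of the $G_i$. The pairs $(G_i,U_i)$ are exchangeable.

Put $x(B)=\sum_{i\in B}G_i/\sqrt{mn/N}$. For small $\epsilon>0$, define $y$ by

$$
(1-\epsilon)\bar\Phi(cy)=\bar\Phi(cz).
$$

Then $z-y$ is positive and of exact order $\epsilon$. Call $B$ *marked* if the fractional part of $\sum_{i\in B}U_i$ is below $\epsilon$. Give marked groups the score $y$ and all other groups the score $x(B)$.

The value $X$ of $x$ on the test batch is standard normal. The marks are pairwise independent and independent of the $G_i$. By (F1), for $t=X$ or $t=y$, the fraction of pool groups with score at least $t$ is

$$
(1-\epsilon)\bar\Phi\Big(\frac{t+\rho X}{\sqrt{1-\rho^2}}\Big)+\epsilon\mathbf 1\{y\ge t\}+o_P(1).
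$$

The test batch is missed when this fraction, evaluated at its score, is below $\bar\Phi(cz)$. In the limit, this happens for an unmarked batch when $X>y$, and for a marked batch when $X>y+O(\epsilon)$. The limiting error is thus at least $\bar\Phi(y)-O(\epsilon^2)$, which exceeds $\alpha$ for small $\epsilon$. ∎

### F.2 Proof of Proposition 4.2

Let $P$ be the data law, and let $P_t$ have density proportional to $2/(1+e^{-2tg})$ with respect to $P$. This path is differentiable in quadratic mean with score $g$, and hence locally asymptotically normal (van der Vaart, 1998, Example 25.16 and Theorem 7.2).

By Le Cam's third lemma, $\tilde T/\sqrt n\Rightarrow\mathcal N(x,1)$ under $P_{x/\sqrt n}^n$. The CDFs converge uniformly, and the threshold is independent of the test batch. The probability in the proposition therefore equals, up to $o(1)$, the coverage probability under $P^m\times P_{x/\sqrt n}^n$.

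Miscoverage is a level-$\alpha$ test of the null $P_{y/\sqrt n}^N$, where $y=x/(1+\lambda)$. Under this null, the log-likelihood ratio of $P^m\times P_{x/\sqrt n}^n$ converges to $\mathcal N(-v/2,v)$, with

$$
v=\lambda y^2+(x-y)^2=\frac{x^2}{1+\rho}.
$$

By the Neyman–Pearson lemma, the limiting power is at most $\bar\Phi(z-\sqrt v)$. This is the stated bound. Under (2), $(\psi_n^{-1}(\hat t)-\tilde T)/\sqrt n$ converges to $\mathcal N(z\sqrt{1+\rho},\,1+\rho)$, which gives equality. ∎
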